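\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Existence Thresholds for Weighted Envy-Freeable\\ House Allocation under Random Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In house allocation, each of $n$ agents receives exactly one of $m$ houses.
With equal entitlements, some allocation can always be made envy-free by subsidies.
Dai, Chen, Wu, Xu and Zhang showed by example that this can fail when agents have different weights.
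We study when it fails in large random markets.
In our model a utility is an arbitrary common value of the house plus an i.i.d.\ taste in $[0,1]$, whose density is bounded, and is continuous and positive at $1$.

Failure is the typical case when there are few spare houses.
If a constant fraction of the agents outweighs another constant fraction by any fixed factor above $1$, then for some $\delta>0$ and all $m\le(1+\delta)n$, a weighted envy-freeable allocation exists only with exponentially small probability.
On the other hand, if all weights are within a factor $\rho$, then $(1+\epsilon)(1+\ln\rho)\,n$ houses suffice with high probability, and a polynomial-time algorithm finds one allocation that works for all such weights at once.
The logarithm is necessary, with the same leading constant: as $\rho\to\infty$, the worst weights need $(1+o(1))\,n\ln\min\{\rho,n\}$ houses.
For two weight classes of linear size whose ratio $\rho$ tends to infinity, the threshold is $(1+o(1))\,n_L\ln\min\{\rho,n\}$, where $n_L$ is the size of the heavier class.
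\end{abstract}

\section{Introduction}

The house allocation problem asks for an assignment of $m$ houses to $n\le m$ agents, one house per agent.
An envy-free allocation need not exist, and two remedies are well understood when the agents have equal entitlements.
The first is a surplus of houses.
Gan et al.~\cite{GSV} showed that under random preferences $O(n\log n)$ houses make an envy-free allocation likely, and Manurangsi and Suksompong~\cite{MS} located the threshold at $m=en$.
The second is money.
A maximum weight matching can always be made envy-free by subsidies~\cite{HS}, so with money no surplus is needed.

Entitlements are often unequal, for instance when families of different sizes apply for public housing.
Dai et al.~\cite{Dai} introduced weighted envy-freeness to house allocation and discovered that the second remedy breaks down.
In some instances no allocation is \emph{weighted envy-freeable} (WEFable): no subsidies, however large, remove the weighted envy.
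They tested two normalizations of the utilities and found that neither restores existence in general.

Their counterexamples rely on a heavy agent who values the relevant houses more than a light agent does.
This leaves open how serious the obstruction is.
Does it occur when tastes are unrelated to weights?
If it does, can spare houses repair it, and how many are needed?
In this article we answer these questions for random utilities.

\subsection{Our Results}

Results 1--3 concern the following model.
Agent $i$ values house $h$ at $b_h+\xi_{ih}$, where the common values $b_h\ge0$ are arbitrary.
The tastes $\xi_{ih}\in[0,1]$ are i.i.d.\ with a bounded density that is continuous and positive at $1$; the uniform distribution is an example.
The weights are chosen independently of the tastes, $\epsilon>0$ is any constant, and $n\to\infty$.

\smallskip\noindent
\textbf{Result 1} (Theorem~\ref{thm:upper})\textbf{.}
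Let $\rho=\rho(n)>1$ and
\[
m\ \ge\ (1+\epsilon)\,n\cdot\min\Big\{\frac{\rho\ln\rho}{\rho-1},\ \ln n\Big\}.
\]
With high probability, a polynomial-time algorithm finds an allocation that is WEFable for every weight vector with $w_{\max}/w_{\min}\le\rho$.
\smallskip

The factor $\rho\ln\rho/(\rho-1)$ is at most $1+\ln\rho$ and tends to $1$ as $\rho\to1$.
For example, $1.39n$ houses suffice for $\rho=2$, and $1.85n$ for $\rho=4$.
The algorithm uses only the bound $\rho$, so a later revision of the weights within this bound changes the subsidies and requires nobody to move.

\smallskip\noindent
\textbf{Result 2} (Theorem~\ref{thm:balanced})\textbf{.}
Suppose that a constant fraction of the agents outweighs another constant fraction by a fixed factor above $1$.
There is a constant $\delta>0$ such that for $m\le(1+\delta)n$, a WEFable allocation exists with probability $e^{-\Omega(n)}$.
\smallskip

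Thus when $m=n$, raising the weights of half of the agents by one percent takes the probability of existence from $1$ to exponentially small.
Dai et al.\ proved that under identical utilities every allocation is WEFable.
Since our common values are arbitrary, Result~2 shows that arbitrarily small noise added to identical utilities can leave no WEFable allocation at all.

\smallskip\noindent
\textbf{Result 3} (Theorem~\ref{thm:two} and Corollary~\ref{cor:worst})\textbf{.}
Suppose that $n_L$ agents have weight $\rho\to\infty$, the others have weight $1$, and both classes have linear size.
Then existence has a sharp threshold at $m=n_L\ln\min\{\rho,n\}$.
Consequently, the bound in Result~1 is optimal up to a factor $1+o(1)$ as $\rho\to\infty$, even if the weights are known.

\smallskip\noindent
\textbf{Result 4} (Theorem~\ref{thm:comparison} and Corollary~\ref{cor:sandwich})\textbf{.}
For any weights and any distribution of i.i.d.\ houses, we bound the probability of existence from above through a problem whose only randomness is one exponential variable per agent.
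If the distribution has a density and there are $k$ distinct weights, a converse holds with $k$ times as many houses.
\smallskip

This comparison is the tool behind the other three results, and it allows the agents' values for a house to be correlated and differently distributed.
For a fixed $\rho>1$, our results place the required number of houses strictly above $n$ and at most about $n\rho\ln\rho/(\rho-1)$, under the assumption of Result~2.
They do not identify the exact constant.

\subsection{Other Related Works}

The study of fair division with random utilities began with Dickerson et al.~\cite{Dick}.
Manurangsi et al.~\cite{MSY} treated unequal weights, without subsidies and with no limit on bundle sizes.
Klein Elmalem et al.~\cite{Elm} gave worst-case subsidy bounds for weighted envy-freeness with unrestricted bundles, where WEFable allocations always exist.
For unweighted house allocation, minimizing the subsidy is NP-hard~\cite{Choo}, even with binary utilities~\cite{DLWZ}.
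We know of no earlier work on WEFable house allocations under random utilities.

The closest techniques come from the unweighted random assignment problem.
Mordant~\cite{Mord} derived an exact density for its dual potentials.
Wu~\cite{Wu} gave a distribution-free representation, through exponential variables, of the ``choice shares'' at the minimum subsidies, and Xu~\cite{Xu} expressed the expected matching cost as a transport cost with Dirichlet masses.
The equality case of Theorem~\ref{thm:comparison} is an identity of the same kind.
With weights there is no underlying optimal matching, the shares need not sum to one, and agents of different weights can have valid claims to the same house.
We handle this last difficulty with the splitting argument of van den Berg and Kesten~\cite{BK}.
The closure under coordinatewise minima that we use is standard in tropical convexity~\cite{AGG}, and our algorithm is an ascending procedure of the kind used for auctions~\cite{DGS} and mean-payoff games~\cite{Brim}.

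\subsection{Organization of the Paper}

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:comparison} proves the comparison theorem.
Section~\ref{sec:upper} presents the algorithm and its analysis.
Section~\ref{sec:lower} contains the non-existence results, and Section~\ref{sec:two} the sharp threshold for two weight classes.
Open problems are listed in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$ be the agents and $H$ the $m$ houses.
Agent $i$ has utility $v_i(h)$ for house $h$ and weight $w_i>0$.
The \emph{ratio} of $W=(w_1,\dots,w_n)$ is $w_{\max}/w_{\min}$.
An allocation $\mathbf A=(A_1,\dots,A_n)$ gives distinct houses to the agents.
We write $z_+=\max\{z,0\}$.

\begin{definition}[WEFable~\cite{Dai}]
An allocation $\mathbf A$ is WEFable if there are subsidies $p_1,\dots,p_n\ge0$ such that for all $i,j\in N$,
\[
\frac{v_i(A_i)+p_i}{w_i}\ \ge\ \frac{v_i(A_j)+p_j}{w_j}.
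\]
\end{definition}

We use the following dual form of the cycle characterization in~\cite{Dai}.

\begin{lemma}\label{lem:levels}
An allocation $\mathbf A$ is WEFable if and only if there is $y\in\R^n$ with
\[
y_j-y_i\ \ge\ \frac{v_i(A_j)-v_j(A_j)}{w_j}\qquad\text{for all } i\ne j.
\]
\end{lemma}
\begin{proof}
Substitute $p_j=w_j(C-y_j)-v_j(A_j)$ in the definition.
The constant $C$ cancels, and all subsidies are non-negative when $C$ is large.
\end{proof}

We call $y_j$ the \emph{level} of agent $j$.
A higher level means less utility per unit of weight, and it lets her hold more houses without being envied.
By the lemma, WEFability is unchanged if we add a constant to all values of one house, scale all utilities by a common factor, or scale all weights by a common factor.
From now on we identify a house with its vector of values $x\in\R^n$.

\begin{definition}[Rules and Shares]
A rule $g$ consists of Borel functions $g_{ji}:\R^n\to\R$ for $i\neq j$.
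Agent $j$ \emph{can hold} house $x$ at $y$ if $y_j-y_i\ge g_{ji}(x)$ for all $i\ne j$.
For a distribution $\mu$ of houses, her \emph{share} $q_j(y)$ is the probability that she can hold a random house at $y$.
The rule is \emph{exclusive} on $G\subseteq N$ if $g_{jk}(x)+g_{kj}(x)>0$ for all $x$ and all distinct $j,k\in G$.
\end{definition}

Under a rule that is exclusive on $G$, two agents of $G$ cannot hold the same house at the same $y$.
We use the \emph{weighted rule} and, for $\rho>1$, the \emph{oblivious rule}:
\[
g^W_{ji}(x)=\frac{x_i-x_j}{w_j},\qquad g^\rho_{ji}(x)=\max\Big\{x_i-x_j,\ \frac{x_i-x_j}{\rho}\Big\}.
\]
If all weights lie in $[1,\rho]$, then $g^\rho\ge g^W$.
For any margin $\gamma>0$, the rule $g^\rho+\gamma$ is exclusive on $N$, and $g^W+\gamma$ is exclusive on each class of agents with equal weights.

\begin{definition}[Random Model]
In the random model, $v_i(h)=b_h+\xi_{ih}$, where the $b_h\geq 0$ are arbitrary and the $\xi_{ih}\in[0,1]$ are i.i.d.\ with a fixed bounded density that is continuous and positive at $1$.
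\end{definition}

An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.
The weights and $m$ are deterministic and may depend on $n$.
Hidden constants may depend on the density and on parameters that are declared fixed.

Let $a$ be the value of the density at $1$, and call $c_{ih}=a(1-\xi_{ih})$ a \emph{shortfall}.
By the invariances above, we may analyze the random model with $v_i(h)=-c_{ih}$, and we compute all shares in these units.
A shortfall has a bounded density $f$, continuous at $0$ with $f(0)=1$.
Let $T(t)=\Pr[c_{ih}\ge t]$, so that $T(t)=1$ for $t\le0$.
For each $\eta\in(0,1/2)$ there is $t_\eta>0$ such that
\begin{equation}\label{eq:local}
1-\eta\le f(t)\le(1+\eta)e^{-t},\qquad e^{-(1+\eta)t}\le T(t)\le e^{-(1-\eta)t}\qquad(0\le t\le t_\eta).
\end{equation}
Under the weighted rule, agent $j$ can hold a house with shortfalls $c_1,\dots,c_n$ exactly when
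\begin{equation}\label{eq:hold}
c_i\ \ge\ c_j+w_j(y_i-y_j)\qquad\text{for all } i\neq j.
\end{equation}
By~\eqref{eq:local}, small shortfalls behave like exponential variables.
The next lemma computes the shares for exponential shortfalls.

\begin{lemma}\label{lem:integral}
Given $y$, let $\psi_j=\sum_i(y_i-y_j)_+$ and $K(s)=|\{i:\psi_i\le s\}|$. For every $w>0$,
\[
\int_0^\infty\exp\Big(-\sum_{i\in N}\big(c+w(y_i-y_j)\big)_+\Big)\,dc=\int_{\psi_j}^\infty\frac{we^{-ws}}{K(s)}\,ds.
\]
\end{lemma}
\begin{proof}
Let $\Psi(t)=\sum_i(y_i-t)_+$.
The sum in the exponent equals $w\Psi(y_j-c/w)$.
For all but finitely many $t<y_j$ we have $-\Psi'(t)=|\{i:y_i>t\}|=K(\Psi(t))$.
Now substitute $s=\Psi(y_j-c/w)$.
\end{proof}

Our negative results apply to the following weight vectors.

\begin{definition}[Separated Weights]
For $\theta>0$ and $\rho>1$, the vector $W$ is $(\theta,\rho)$-separated if there are sets $L,S\subseteq N$, each of size at least $\theta n$, with $w_i\ge\rho w_j$ for all $i\in L$ and $j\in S$.
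\end{definition}

\section{A Comparison Theorem for Random Houses}\label{sec:comparison}

In this section $g$ is any rule and $\mu$ is any distribution on $\R^n$.

\paragraph{General Idea.}
The levels are chosen after the houses are seen, so we cannot simply multiply the probabilities that the individual agents find a house.
Suppose, however, that each agent draws from her own pool.
Once we fix the level of agent $j$, the constraints of the other agents have a least solution, if they have any.
This solution is the best one for $j$ and does not depend on her pool, so her whole pool can be replaced by one random number.
We then show that private pools can only help, and that they make no difference under an exclusive rule.

\paragraph{Markets.}
Partition the agents into groups.
A \emph{market} has a finite shared pool of houses for each group and a finite private pool for each agent.
A \emph{solution} consists of levels $y$ and distinct houses, one per agent, such that each agent can hold her house at $y$ and takes it from her private pool or her group's shared pool.
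A \emph{Poisson pool of mean $\lambda$} consists of a Poisson$(\lambda)$ number of independent samples from $\mu$; different pools are independent.
Give each group $G$ a number $\lambda_G>0$, and write $\lambda_j=\lambda_G$ for $j\in G$.
Throughout the paper, $E_1,\dots,E_n$ are independent exponential variables of mean $1$. Define
\[
\Pi_g(\boldsymbol\lambda)=\Pr\big[\,\exists y\in\R^n:\ \lambda_j\,q_j(y)\ge E_j\text{ for all }j\,\big].
\]
When all $\lambda_j$ equal $\lambda$, we write $\Pi_g(\lambda)$.

\begin{lemma}\label{lem:private}
If the shared pools are empty and each agent $j$ has a private Poisson pool of mean $\lambda_j$, then the market has a solution with probability $\Pi_g(\boldsymbol\lambda)$.
\end{lemma}
\begin{proof}
Let $C_k$ be the set of $y$ at which agent $k$ can hold a house of her pool, and let $C_k'=\{y:\lambda_kq_k(y)\ge E_k\}$.
Almost surely, each of these two sets has the following properties.
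\begin{enumerate}
\item[(i)] It is closed, and invariant under adding a constant to all coordinates.
\item[(ii)] If it contains $y$, it contains every $z\le y$ with $z_k=y_k$.
\item[(iii)] For each $j\neq k$, the difference $y_k-y_j$ is bounded below on it.
\end{enumerate}
For $C_k'$, these hold because $E_k>0$ and $q_k(y)$ is the joint distribution function of $(g_{ki}(x))_{i\ne k}$ evaluated at $(y_k-y_i)_{i\ne k}$.

We replace $C_j$ by $C_j'$ for $j=1,\dots,n$ in turn, and show that no step changes the probability that the $n$ sets intersect.
At step $j$, condition on the current sets of the other agents.
Let $Y$ be their intersection with $\{y:y_j=0\}$.
By (i), it is enough to look for a common point in $Y$.
If $Y$ is empty, both conditional probabilities are zero.

Otherwise $Y$ is closed, bounded below by (iii), and closed under coordinatewise minima by (ii).
Hence a point $y^*$ minimizing the sum of coordinates is the least element of $Y$.
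By (ii), $Y$ meets $C_j$ if and only if $y^*\in C_j$, and likewise for $C_j'$.
Both events have conditional probability $1-\exp(-\lambda_jq_j(y^*))$.
\end{proof}

In a market without a solution, call a new house $x$ \emph{pivotal for $j$} if adding it to the private pool of $j$ creates a solution.

\begin{lemma}\label{lem:pivotal}
If $g$ is exclusive on every group, then no house is pivotal for two agents of the same group.
\end{lemma}
\begin{proof}
Suppose that $x$ is pivotal for $j$ and for $k$ in the same group, and let $y$ and $y'$ be the levels of the two solutions.
Agent $j$ holds $x$ in the first solution and agent $k$ holds it in the second, so
\[
y_j-y_k\ \ge\ g_{jk}(x)\ >\ -g_{kj}(x)\ \ge\ y_j'-y_k'.
\]
We can therefore add a constant to $y'$ so that $y_j'<y_j$ and $y_k<y_k'$.
Let $z$ be the coordinatewise minimum of $y$ and $y'$.
Give each agent $i$ her house from a solution in which her level is $z_i$.
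She can hold this house at $z$, and the houses are distinct by exclusivity.
Agent $j$ uses the second solution and agent $k$ uses the first, so nobody receives $x$.
Thus the original market has a solution, a contradiction.
\end{proof}

\begin{theorem}\label{thm:comparison}
Suppose that the private pools are empty and each group $G$ has a shared Poisson pool of mean $\lambda_G$.
Then the market has a solution with probability at most $\Pi_g(\boldsymbol\lambda)$.
Equality holds if $g$ is exclusive on every group.
\end{theorem}
\begin{proof}
For $t\in[0,1]$, let $\pi(t)$ be the probability of a solution when the shared pools have means $(1-t)\lambda_G$ and the private pools have means $t\lambda_j$.
The probability in the theorem is $\pi(0)$, and $\pi(1)=\Pi_g(\boldsymbol\lambda)$ by Lemma~\ref{lem:private}.

For a bounded function $u$ and a Poisson$(\lambda)$ variable $M$, termwise differentiation gives $\frac{d}{d\lambda}\Ex u(M)=\Ex[u(M+1)-u(M)]$.
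Draw one more independent house $x$, and let $I_j$ be the indicator that the market has no solution and $x$ is pivotal for $j$.
Adding $x$ to the shared pool of $G$ creates a solution exactly when $x$ is pivotal for some $j\in G$, because a solution gives $x$ to only one agent.
The chain rule now gives
\[
\pi'(t)=\sum_G\lambda_G\,\Ex\Big[\sum_{j\in G}I_j-\max_{j\in G}I_j\Big]\ \ge\ 0 .
\]
In the exclusive case every term vanishes by Lemma~\ref{lem:pivotal}.
\end{proof}

A Poisson variable with integer mean $m$ has median $m$.
So consider a property that is preserved by adding houses, and compare $m$ i.i.d.\ houses with a Poisson pool of mean $\lambda$.
If $\lambda\ge m$, the success probability with $m$ houses is at most twice that of the pool.
If $\lambda\le m$, the same holds for the failure probability.
We refer to this as the \emph{median bound}.

\begin{corollary}\label{cor:sandwich}
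Let $P(m)$ be the probability that $m$ independent houses from $\mu$ admit a WEFable allocation for $W$.
\begin{enumerate}
\item[(a)] $P(m)\le 2\,\Pi_{g^W}(m)$.
\item[(b)] Suppose that $\mu$ has a density, the groups are the classes of equal weight, and $\sum_G\lambda_G\le m$. Then $1-P(m)\le2\,(1-\Pi_{g^W}(\boldsymbol\lambda))$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:levels}, Theorem~\ref{thm:comparison} with a single group, and the median bound.

For (b), apply the equality case to $g^W+\gamma$ with $\gamma>0$.
A solution gives a WEFable allocation in the union of the pools, so $1-P(m)\le2(1-\Pi_{g^W+\gamma}(\boldsymbol\lambda))$.
It remains to show that $\Pi_{g^W+\gamma}\to\Pi_{g^W}$ as $\gamma\downarrow0$, and by Lemma~\ref{lem:private} we may use private pools.
For a fixed assignment, the constraints on $y$ are difference constraints.
They are feasible if and only if their right-hand sides have a non-positive sum along every simple cycle.
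Each such sum is a nonzero linear form in the assigned houses, so it is almost surely nonzero.
Hence almost surely a market that has a solution under $g^W$ has one under $g^W+\gamma$ for all small $\gamma$.
\end{proof}

\section{Computation of WEFable Allocations with Spare Houses}\label{sec:upper}

The rest of the paper concerns the random model.
For $\rho>1$ let
\[
\alpha(\rho)=\frac{\rho\ln\rho}{\rho-1},\qquad\text{so that}\quad\max\{1,\ln\rho\}\le\alpha(\rho)\le1+\ln\rho.
\]

\paragraph{General Idea.}
We use the oblivious rule, which protects against all weights in $[1,\rho]$ at once.
With a small margin it is exclusive, so by Theorem~\ref{thm:comparison} we only need levels at which each agent $j$ has share at least $E_j/m$.
We write such levels down explicitly.

\paragraph{The Algorithm.}
Under the oblivious rule, two agents who value a house differently cannot both hold it.
No matching step is therefore needed.
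Algorithm~\ref{alg} works with the original utilities and raises the level of any agent who can hold no house.

\begin{algorithm}[htp]
\caption{One WEFable Allocation for All Weights of Ratio at Most $\rho$}\label{alg}
\KwIn{Utilities $v_i(h)$ and a number $\rho>1$;}
\KwOut{An allocation $\mathbf A$ or ``Failure'';}
$y\gets(0,\dots,0)$\;
\While{some agent $j$ can hold no house at $y$ under $g^\rho$}{
 $y_j\gets y_j+n^{-3}$\;
 \lIf{$y_j>2$}{\textbf{return} ``Failure''}
}
\textbf{return} an assignment in which each agent gets a house she can hold at $y$.
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg} runs in polynomial time.
Almost surely, any assignment it returns is an allocation that is WEFable for every $W$ of ratio at most $\rho$.
It does not fail if the instance has a solution under $g^\rho+n^{-3}$.
\end{lemma}
\begin{proof}
There are $O(n^4)$ iterations, each taking $O(n^2m)$ operations.
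We have $g^\rho_{jk}(x)+g^\rho_{kj}(x)=(1-1/\rho)|x_j-x_k|$, which is almost surely positive for every house.
So the returned houses are distinct.
Scale $W$ into $[1,\rho]^n$; then $g^\rho\ge g^W$ and Lemma~\ref{lem:levels} applies.

Let $y^\circ$ be the levels of a solution with margin $n^{-3}$.
Any two values of a house differ by at most $1$, so after a translation $y^\circ\in[0,1]^n$.
We claim that $y_i<y_i^\circ+n^{-3}$ for all $i$ throughout the run.
This holds at the start.
While it holds, an agent $j$ with $y_j\ge y_j^\circ$ has $y_j-y_i>y_j^\circ-y_i^\circ-n^{-3}$ for all $i$.
She can then hold her house from that solution, so her level is not raised.
The claim follows, and no level exceeds $2$.
\end{proof}

The next lemma constructs the levels for exponential shortfalls.
Let $\varphi(z)=\max\{z,\rho z\}$ and
\[
Q_k(y)=\int_0^\infty\exp\Big(-\sum_{i\in N}\big(c+\varphi(y_i-y_k)\big)_+\Big)\,dc .
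\]

\begin{lemma}\label{lem:construct}
Fix $\epsilon\in(0,1)$ and let $1<\rho\le n^{1-\epsilon/4}$.
W.h.p.\ there is $y$ with $\rho(\max_iy_i-\min_iy_i)=o(1)$ and
\[
Q_k(y)\ \ge\ \frac{E_k}{(1+\epsilon/2)\,\alpha(\rho)\,n}\ \ge\ n^{-4}\qquad\text{for all }k.
\]
\end{lemma}
\begin{proof}
By symmetry we may relabel the agents so that $E_1>\dots>E_n$. Put $E_{n+1}=0$.
By memorylessness, the variables $Z_l=l(E_l-E_{l+1})$ are independent exponentials of mean $1$.
Define $\tau_{n+1}=0$ and
\[
a_l=\frac{\rho n}{(\rho-1)l+n}\in[1,\rho],\qquad\tau_k=\sum_{l\ge k}a_lZ_l,\qquad\psi_k=\frac1\rho\ln\frac{\tau_1}{\tau_k}.
\]
Choose $y$ with $y_k-y_{k+1}=(\psi_{k+1}-\psi_k)/k$ for $k<n$.
Then $\sum_i(y_i-y_k)_+=\psi_k$, in agreement with the notation of Lemma~\ref{lem:integral}.

For $c\ge0$ we have $(c+\varphi(z))_+=(c+z)_++(\rho-1)z_+$.
By Lemma~\ref{lem:integral} and $K(s)\le n$,
\begin{align*}
Q_k(y)&=\int_{\psi_k}^\infty\frac{e^{-(\rho-1)\psi_k-s}}{K(s)}\,ds
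\ \ge\ \int_{\psi_k}^\infty\frac{e^{-(\rho-1)\psi_k-s}-e^{-\rho s}}{n}\,ds+\int_{\psi_k}^\infty\frac{e^{-\rho s}}{K(s)}\,ds\\
&=\sum_{l\ge k}\frac{\tau_l-\tau_{l+1}}{\tau_1}\Big(\frac{\rho-1}{\rho n}+\frac1{\rho l}\Big)
=\frac1{\tau_1}\sum_{l\ge k}\frac{Z_l}{l}=\frac{E_k}{\tau_1}.
\end{align*}
Comparing a sum with an integral gives $\Ex\tau_1=\sum_la_l\le\alpha(\rho)n$.
The variance of $\tau_1$ is $\sum_la_l^2\le\rho\,\alpha(\rho)n$.
Since $\rho=o(n)$, Chebyshev's inequality shows that $\tau_1\le(1+\epsilon/2)\alpha(\rho)n\le n^2$ w.h.p.
Also $\tau_n=Z_n=nE_n\ge1/n$ w.h.p.
This proves the two displayed inequalities of the lemma.

It remains to bound the spread of $y$.
W.h.p.\ $\sum_{l>n/2}Z_l\ge n/4$ and $\sum_kZ_k/k=E_1\le2\ln n$.
For $k\le n/2$ we then have $\ln(\tau_k/\tau_{k+1})\le a_kZ_k/\tau_{k+1}\le4\rho Z_k/n$. Hence
\[
\rho(y_1-y_n)=\sum_{k<n}\frac1k\ln\frac{\tau_k}{\tau_{k+1}}\ \le\ \frac{4\rho E_1}{n}+\frac2n\ln\frac{\tau_1}{\tau_n}=O\Big(\frac{\rho\ln n}{n}\Big)=o(1).\qedhere
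\]
\end{proof}

\begin{theorem}\label{thm:upper}
In the random model, fix $\epsilon>0$, let $\rho=\rho(n)>1$, and let $m\ge(1+\epsilon)\,n\min\{\alpha(\rho),\ln n\}$.
W.h.p.\ Algorithm~\ref{alg} returns an allocation that is WEFable for every weight vector of ratio at most $\rho$.
\end{theorem}
\begin{proof}
We may assume $\epsilon<1$.
First suppose that $m\ge(1+\epsilon/2)n\ln n$.
Except with probability at most $n(1-1/n)^m=o(1)$, each agent is the highest valuer of some house.
She can hold that house at $y=0$, and the algorithm stops at once.

Otherwise the minimum in the hypothesis is $\alpha(\rho)$, and $\ln\rho\le\alpha(\rho)\le(1-\epsilon/4)\ln n$.
In the units of the shortfalls, the margin in Lemma~\ref{lem:alg} is $\gamma=an^{-3}$.
By that lemma, Theorem~\ref{thm:comparison} and the median bound, it suffices to prove that $\Pi_{g^\rho+\gamma}(m)\to1$.

Take $y$ from Lemma~\ref{lem:construct}, and let $\eta=\epsilon/12$ and $y'=y/(1+\eta)$.
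Agent $k$ can hold a house at $y'$ under $g^\rho+\gamma$ whenever
\[
c_i\ \ge\ c_k+\varphi(y_i'-y_k')+\rho\gamma\qquad\text{for all }i\ne k.
\]
If $c_k\le t_\eta/2$ and $n$ is large, every right-hand side is at most $t_\eta$.
Using~\eqref{eq:local} and substituting $c=(1+\eta)c_k$, we get
\[
q_k(y')\ \ge\ \frac{1-\eta}{1+\eta}\,e^{-2n\rho\gamma}\int_0^{t_\eta/2}\exp\Big(-\sum_{i\in N}\big(c+\varphi(y_i-y_k)\big)_+\Big)\,dc .
\]
For $c>t_\eta/2$ the integrand is at most $e^{-nc/2}$, so this integral is at least $Q_k(y)-e^{-\Omega(n)}$.
Since $Q_k(y)\ge n^{-4}$ and $n\rho\gamma=o(1)$, we have $q_k(y')\ge(1-3\eta)Q_k(y)$ for large $n$.
Finally $(1-3\eta)(1+\epsilon)\ge1+\epsilon/2$, so $m\,q_k(y')\ge E_k$ for every $k$.
\end{proof}

\paragraph{Remark.}
Spare houses alone achieve much less.
Let all $b_h=0$, and let $W$ be $(\theta,\rho)$-separated with $\theta$ and $\rho$ fixed.
Without subsidies, the house of an agent in $S$ must be worth at most $1/\rho$ to every agent in $L$.
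A house has this property with probability $e^{-\Omega(n)}$, so exponentially many houses are needed.

\section{Non-existence of WEFable Allocations}\label{sec:lower}

In this section $q_j$ denotes the share under the weighted rule.
By Corollary~\ref{cor:sandwich}(a), it is enough to bound the probability that some $y$ satisfies
\begin{equation}\label{eq:demand}
m\,q_j(y)\ \ge\ E_j\qquad\text{for all }j\in N.
\end{equation}

\subsection{Markets with Few Spare Houses}

For $\psi\in\R^n$, let $K(s)=|\{i:\psi_i\le s\}|$ and
\[
X_j(\psi)=\int_{\psi_j}^\infty\frac{w_je^{-w_js}}{K(s)}\,ds,\qquad
\mathcal Q=\big\{x\in(0,\infty)^n:\ x\le X(\psi)\text{ for some }\psi\in[0,\infty)^n\big\}.
\]
By Lemma~\ref{lem:integral}, if the shortfalls were exponential then~\eqref{eq:demand} would force the vector $E/m$ to lie in $\mathcal Q$.

\paragraph{General Idea.}
With equal weights, $\mathcal Q$ is the simplex $\sum_jx_j\le1$, which has volume $1/n!$.
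We show that unequal weights do not increase this volume.
They move all but an exponentially small part of it to a region where $\sum_jx_j$ is bounded away from $1$ from above.
When $m$ is close to $n$, the coordinates of $E/m$ sum to about $1$, so this vector is unlikely to lie in $\mathcal Q$.

\medskip
In the next two lemmas, $\boldsymbol\psi$ is a random vector whose coordinates are independent, with $\boldsymbol\psi_j$ exponential of rate $w_j$.

\begin{lemma}\label{lem:volume}
For every $W$ and every Borel set $B$, we have $\operatorname{vol}(\mathcal Q\cap B)\le\Pr[X(\boldsymbol\psi)\in B]/n!$.
\end{lemma}
\begin{proof}
We first show that every $x\in\mathcal Q$ equals $X(\psi')$ for some $\psi'\ge0$.
Let $s$ decrease from $+\infty$, with all agents initially present.
Each present agent $j$ accumulates mass at rate $w_je^{-w_js}$ divided by the number of present agents.
She leaves when her mass reaches $x_j$, and we let $\psi'_j$ be the value of $s$ at that moment.
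All agents leave at finite values of $s$, and $x=X(\psi')$.

Take $\psi\ge0$ with $x\le X(\psi)$, and let $K$ and $K'$ be the counting functions of $\psi$ and $\psi'$.
We claim that $\psi'\ge\psi$.
If not, choose $j$ with $\psi_j'<\psi_j$ and with $\psi_j$ as large as possible.
For $s\ge\psi_j$, every $i$ with $\psi_i>s$ has $\psi_i'\ge\psi_i>s$, so $K'(s)\le K(s)$.
It follows that $x_j=X_j(\psi')>X_j(\psi)$, a contradiction.

On the region $0\le\psi_1\le\dots\le\psi_n$, with $\psi_{n+1}=\infty$, we have
\[
X_k(\psi)=\sum_{l\ge k}\frac{e^{-w_k\psi_l}-e^{-w_k\psi_{l+1}}}{l}.
\]
Here $X_k$ depends only on $\psi_k,\dots,\psi_n$, and $\partial X_k/\partial\psi_k=-w_ke^{-w_k\psi_k}/k$.
The Jacobian is triangular, and its determinant has absolute value $\frac1{n!}\prod_kw_ke^{-w_k\psi_k}$.
The same holds for every other ordering of the coordinates.
This is $1/n!$ times the density of $\boldsymbol\psi$, so the change of variables formula proves the lemma.
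\end{proof}

\begin{lemma}\label{lem:excess}
For fixed $\theta>0$ and $\rho>1$ there is $\kappa\in(0,1)$ such that, for large $n$ and every $(\theta,\rho)$-separated $W$,
\[
\Pr\Big[\sum_jX_j(\boldsymbol\psi)\le1+\kappa\Big]\le e^{-\kappa n}.
\]
\end{lemma}
\begin{proof}
Let $\Phi_j(s)=1-e^{-w_js}$ be the distribution function of $\boldsymbol\psi_j$.
Let $\Phi$, $\Phi_L$ and $\Phi_S$ be the averages of the $\Phi_j$ over $N$, $L$ and $S$, and let $V=\frac1n\sum_j(\Phi_j-\Phi)^2$.
All integrals in $s$ are over $[0,\infty)$.
By convexity,
\[
V\ \ge\ \theta(\Phi_L-\Phi)^2+\theta(\Phi_S-\Phi)^2\ \ge\ \tfrac\theta2(\Phi_L-\Phi_S)^2 .
\]
Also $d\Phi\ge\theta\,d\Phi_L$.
Since $\int\Phi_j\,d\Phi_i=w_j/(w_i+w_j)$, we have $\int(\Phi_L-\Phi_S)\,d\Phi_L\ge\frac12-\frac1{1+\rho}$.
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:variance}
\int V\,d\Phi\ \ge\ \Delta:=\frac{\theta^2}{2}\Big(\frac12-\frac1{1+\rho}\Big)^2>0 .
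\end{equation}

For a constant $\nu\in(0,1)$, define
\[
\Gamma=\int\frac{\sum_j\mathbf 1[\boldsymbol\psi_j\le s]\,\Phi_j'(s)}{K(s)+\nu n}\,ds\ \le\ \sum_jX_j(\boldsymbol\psi).
\]
Given $\boldsymbol\psi_j\le s$, the mean of $K(s)$ is at most $n\Phi(s)+1$.
Moreover $\frac1n\sum_j\Phi_j\Phi_j'=\Phi\Phi'+V'/2$, and $V$ vanishes at $0$ and at $\infty$.
For $n\ge1/\nu$, Jensen's inequality and an integration by parts therefore give
\[
\Ex\Gamma\ \ge\ \int\frac{\Phi\Phi'+V'/2}{\Phi+2\nu}\,ds
=\int_0^1\frac{z\,dz}{z+2\nu}+\frac12\int\frac{V\,d\Phi}{(\Phi+2\nu)^2}
\ \ge\ \int_0^1\frac{z\,dz}{z+2\nu}+\frac{\Delta}{2(1+2\nu)^2},
\]
where the last step uses~\eqref{eq:variance}.
The final expression tends to $1+\Delta/2$ as $\nu\to0$.
Fix $\nu$, depending only on $\Delta$, so that it is at least $1+\Delta/4$.

Changing one coordinate $\boldsymbol\psi_j$ changes $\Gamma$ by at most $1/(\nu n)$ through the numerator and by at most $1/(\nu^2n)$ through the denominator.
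McDiarmid's inequality~\cite{McD} states that a function of $n$ independent variables, each of which can change it by at most $d$, falls $t$ or more below its mean with probability at most $\exp(-2t^2/(nd^2))$.
With $d=2/(\nu^2n)$ it yields $\Pr[\Gamma\le1+\Delta/8]\le\exp(-\Delta^2\nu^4n/128)$.
Take $\kappa=\Delta^2\nu^4/128$.
\end{proof}

\begin{lemma}\label{lem:miss}
For fixed $\theta>0$ and $\rho>1$ there is $\kappa'>0$ such that, for large $n$ and every $(\theta,\rho)$-separated $W$, the vector $E/((1+\kappa')n)$ lies in $\mathcal Q$ with probability at most $e^{-\kappa'n}$.
\end{lemma}
\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:excess}, and let $\zeta=\kappa/4$, $\kappa'=\zeta^2/8$ and $\lambda=(1+\kappa')n$.
By a Chernoff bound, $|\sum_jE_j-n|>\zeta n$ has probability at most $2e^{-\zeta^2n/4}$.
Outside this event, $E/\lambda$ lies in $B=\{x:\sum_jx_j\le1+\kappa\}$, at a point where its density is at most $\lambda^ne^{-(1-\zeta)n}$.
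By Lemmas~\ref{lem:volume} and~\ref{lem:excess} and $n!\ge(n/e)^n$,
\[
\Pr[E/\lambda\in\mathcal Q]\ \le\ 2e^{-2\kappa'n}+\lambda^ne^{-(1-\zeta)n}\,\frac{e^{-\kappa n}}{n!}\ \le\ 2e^{-2\kappa'n}+e^{(\kappa'+\zeta-\kappa)n}.
\]
This is at most $e^{-\kappa'n}$ for large $n$.
\end{proof}

We now pass from exponential shortfalls to the random model.

\begin{theorem}\label{thm:balanced}
For fixed $\theta>0$ and $\rho>1$ there is $\delta=\delta(\theta,\rho)>0$ with the following property.
In the random model, if $W$ is $(\theta,\rho)$-separated and $m\le(1+\delta)n$, then a WEFable allocation exists with probability $e^{-\Omega(n)}$.
\end{theorem}
\begin{proof}
Let $\kappa'$ be the constant of Lemma~\ref{lem:miss} for $(\theta/2,\rho)$.
For a constant $\eta>0$, put $r=\lceil\eta n\rceil$ and $n'=n-r$.
Choose $\eta<\theta/3$ so small that, for large $n$,
\begin{equation}\label{eq:eta}
\frac{(1+\eta)^2}{(1-\eta)^2}\,n\le(1+\kappa')n'\qquad\text{and}\qquad\binom nr e^{-\kappa'n'}\le e^{-\kappa'n/2}.
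\end{equation}
Set $\delta=\eta$ and $\sigma=\eta t_\eta/2$.

Suppose that $y$ satisfies~\eqref{eq:demand}.
Let $R$ consist of $r$ agents with the highest levels, let $\bar y$ be the lowest level in $R$, and let $N'=N\setminus R$.
For $j\in N'$, condition~\eqref{eq:hold} gives
\[
q_j(y)=\int_0^\infty f(c)\prod_{i\ne j}T\big(c+w_j(y_i-y_j)\big)\,dc .
\]
Where $c+w_j(\bar y-y_j)>t_\eta$, the factors with $i\in R$ have product at most $T(t_\eta)^r\le e^{-\sigma n}$.
Elsewhere, $c$ and all arguments with $i\in N'$ are at most $t_\eta$.
There we drop the factors with $i\in R$ and apply~\eqref{eq:local}, which bounds the integrand by
\[
(1+\eta)\exp\Big(-(1-\eta)\sum_{i\in N'}\big(c+w_j(y_i-y_j)\big)_+\Big).
\]
By Lemma~\ref{lem:integral},
\[
q_j(y)\ \le\ \frac{1+\eta}{1-\eta}\,X_j(\psi)+e^{-\sigma n}\qquad(j\in N'),
\]
where $X$ is defined for the agent set $N'$ and $\psi\ge0$ comes from the levels $(1-\eta)y$ on $N'$.

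Except with probability $e^{-\Omega(n)}$, every agent has $\eta E_j\ge me^{-\sigma n}$.
In that case~\eqref{eq:demand} and~\eqref{eq:eta} imply $E_j\le(1+\kappa')n'X_j(\psi)$ for all $j\in N'$.
That is, $(E_j)_{j\in N'}/((1+\kappa')n')$ lies in the set $\mathcal Q$ defined for $N'$.
For each fixed $N'$, the weights on $N'$ are $(\theta/2,\rho)$-separated, so this has probability at most $e^{-\kappa'n'}$ by Lemma~\ref{lem:miss}.
A union bound over $N'$, using~\eqref{eq:eta}, completes the proof.
\end{proof}

\subsection{Large Weight Ratios}

When the ratio is large, a second obstruction appears.
Some light agents can hold a house only if their levels exceed those of many heavy agents.
In~\eqref{eq:hold} for a heavy agent, this difference is multiplied by her large weight.
A fraction of about $1/\rho$ of such light agents is then enough to block almost every house for her.

\begin{theorem}\label{thm:log}
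In the random model, fix $\theta>0$ and $\epsilon\in(0,1)$, and let $\rho=\rho(n)\to\infty$.
If $W$ is $(\theta,\rho)$-separated with sets $L$ and $S$, and $m\le(1-\epsilon)|L|\ln\min\{\rho,n\}$, then w.h.p.\ no allocation is WEFable.
\end{theorem}
\begin{proof}
Replacing $\rho$ by $\min\{\rho,n\}$, we may assume $\rho\le n$.
Scale the weights so that they are at most $1$ on $S$ and at least $\rho$ on $L$.
Let $\beta$ be an upper bound on $f$, and put
\[
r=\lfloor\epsilon|L|/2\rfloor,\qquad\Lambda=(1-\epsilon/2)\ln\rho,\qquad U=\{i\in S:E_i\ge\Lambda+1\}.
\]
The size of $U$ is binomial with mean at least $\theta n\rho^{\epsilon/2-1}/e$, which tends to infinity.
So w.h.p.\ $|U|\ge\theta n\rho^{\epsilon/2-1}/4$.
Also, w.h.p.\ fewer than $r$ agents of $L$ have $E_j<\epsilon/4$.
We show that on these two events no $y$ satisfies~\eqref{eq:demand}.

Suppose that $y$ does.
Let $L^-$ consist of $r$ agents of $L$ with the lowest levels, and let $L^+=L\setminus L^-$.
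Translate $y$ so that it is non-positive on $L^-$ and non-negative on $L^+$.
Note that $m/|L^+|\le\frac{1-\epsilon}{1-\epsilon/2}\ln\rho\le\Lambda$.

By~\eqref{eq:hold}, an agent $i\in S$ can hold a house only if $c_i\le\min_{k\in L^+}c_k+(y_i)_+$.
Therefore $q_i(y)\le1/|L^+|+\beta(y_i)_+$, and~\eqref{eq:demand} forces $y_i\ge1/(\beta m)$ for every $i\in U$.

Choose $j\in L^-$ with $E_j\ge\epsilon/4$.
She can hold a house only if $c_k\ge c_j$ for all $k\in L^+$ and $c_i\ge\rho/(\beta m)$ for all $i\in U$.
These two conditions concern disjoint sets of agents, so
\[
\epsilon/4\ \le\ m\,q_j(y)\ \le\ \Lambda\cdot T\big(\rho/(\beta m)\big)^{|U|}.
\]
By~\eqref{eq:local}, $T(t)\le\exp(-\frac12\min\{t,t_{1/4}\})$ for all $t\ge0$.
Since $m\le n\ln\rho$ and $\rho\le n$, we have $\min\{\rho/(\beta m),t_{1/4}\}=\Omega(\rho/(n\ln\rho))$.
The right-hand side above is thus at most $\ln\rho\cdot\exp(-\Omega(\rho^{\epsilon/2}/\ln\rho))=o(1)$, a contradiction for large $n$.
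\end{proof}

\section{A Sharp Threshold for Two Weight Classes}\label{sec:two}

We finish with the setting of large and small families that motivates~\cite{Dai}.
The $n_L$ agents of $L$ have weight $\rho$, and the $n_S=n-n_L$ agents of $S$ have weight $1$.
Agents of the same class still have independent tastes.
We show that Theorem~\ref{thm:log} is tight in this setting.

\begin{lemma}\label{lem:two}
Fix $\theta>0$ and $\eta\in(0,1/10)$. Let $n_L\ge\theta n$ and $\rho\to\infty$, and put
\[
\Lambda=(1+\eta)\ln\min\{\rho,n\},\qquad\lambda_L=\eta\,n_L\Lambda,\qquad\lambda_S=\frac{n_L\Lambda}{1-5\eta}.
\]
Then $\Pi_{g^W}(\boldsymbol\lambda)\to1$ in the random model.
\end{lemma}
\begin{proof}
Let $M=L\cup\{j\in S:E_j>\sqrt\Lambda\}$ and $d=\ln(1/\eta)/n_L$. Define
\[
y_j=\begin{cases}
2E_j/(\rho\lambda_L), & j\in L,\\
(E_j-\Lambda)_+/(n_L\Lambda), & j\in S\cap M,\\
-d, & j\in S\setminus M,
\end{cases}
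\qquad\text{and}\qquad Y=\sum_{j\in M}y_j .
\]
Since $\Lambda\to\infty$, Markov's inequality gives $|M|\le(1+\eta)n_L$ w.h.p.
It also gives $\rho Y=o(1)$ w.h.p., as follows.
The contribution of $L$ to $\rho Y$ has mean $2/(\eta\Lambda)=o(1)$.
If $\rho\le n$, the contribution of $S$ has mean at most $\rho e^{-\Lambda}/(\theta\Lambda)=o(1)$.
If $\rho>n$, it is zero except with probability at most $ne^{-\Lambda}=o(1)$.

We now check that $\lambda_jq_j(y)\ge E_j$ for each agent, using~\eqref{eq:hold}.
All thresholds on shortfalls below are $o(1)$, so~\eqref{eq:local} applies.

Let $j\in L$.
She can hold a house if $c_j\le\rho y_j$ and $c_i\ge\rho y_i$ for all $i\ne j$. Hence
\[
q_j(y)\ \ge\ (1-\eta)\,\rho y_j\,e^{-2\rho Y}\ \ge\ \rho y_j/2=E_j/\lambda_L.
\]

Let $j\in S\cap M$.
If $c_j\le y_j+d$, the agents outside $M$ impose no condition, and it suffices that $c_i\ge(c_j-y_j)_++y_i$ for all $i\in M\setminus\{j\}$. Hence
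\[
q_j(y)\ \ge\ (1-\eta)e^{-2Y}\Big(y_j+\int_0^de^{-(1+\eta)^2n_Lz}\,dz\Big)\ \ge\ (1-5\eta)\Big(y_j+\frac1{n_L}\Big)=\frac{\max\{E_j,\Lambda\}}{\lambda_S}.
\]

Let $j\in S\setminus M$.
It suffices that $c_j\le1/n$ and $c_i\ge1/n+d+(y_i)_+$ for all $i\ne j$.
Hence $q_j(y)\ge\frac{1-\eta}{n}e^{-2(1+nd+Y)}=\Omega(1/n)$.
So $\lambda_Sq_j(y)=\Omega(\Lambda)$, which is at least $\sqrt\Lambda\ge E_j$ for large $n$.
\end{proof}

\begin{theorem}\label{thm:two}
In the random model, fix $\theta>0$ and $\epsilon\in(0,1)$.
Suppose that $n_L\ge\theta n$ agents have weight $\rho=\rho(n)\to\infty$ and the remaining $n_S\ge\theta n$ agents have weight $1$. Then
\[
\Pr[\text{a WEFable allocation exists}]\ \longrightarrow\
\begin{cases}
1 & \text{if } m\ge(1+\epsilon)\,n_L\ln\min\{\rho,n\},\\
0 & \text{if } m\le(1-\epsilon)\,n_L\ln\min\{\rho,n\}.
\end{cases}
\]
\end{theorem}
\begin{proof}
The second case is Theorem~\ref{thm:log}.
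In the first case, choose $\eta$ in Lemma~\ref{lem:two} so small that $\lambda_L+\lambda_S\le m$, and apply Corollary~\ref{cor:sandwich}(b).
\end{proof}

\begin{corollary}\label{cor:worst}
In the random model, fix $\epsilon\in(0,1)$ and let $\rho=\rho(n)\to\infty$.
If $m\ge(1+\epsilon)\,n\ln\min\{\rho,n\}$, then w.h.p.\ a single allocation is WEFable for all weight vectors of ratio at most $\rho$.
If $m\le(1-\epsilon)\,n\ln\min\{\rho,n\}$, then there is a deterministic weight vector of ratio $\rho$ for which w.h.p.\ no allocation is WEFable.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:upper}, since $\alpha(\rho)=(1+o(1))\ln\rho$.
For the second, apply Theorem~\ref{thm:two} with $n_L=\lceil(1-\epsilon/2)n\rceil$ and with $\epsilon/2$ in place of $\epsilon$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

In the random model with separated weights, the non-existence found by Dai et al.\ is the typical outcome when there are few spare houses.
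Subsidies work again once the number of houses per agent is about $1+\ln\rho$, and this logarithm is necessary as $\rho$ grows.

Three questions remain open.
The first is the exact threshold for a fixed distribution of weights, including the rate at which the required surplus vanishes as $\rho\to1$.
The second is whether the loss in Corollary~\ref{cor:sandwich}, a factor equal to the number of distinct weights, can be reduced to an absolute constant in the random model.
That would determine the order of the threshold for every weight vector.
The third concerns tastes with unbounded support, such as Gaussian or logit noise, to which Theorem~\ref{thm:comparison} applies but our estimates of the shares do not.

\begin{thebibliography}{99}

\bibitem{AGG} M.~Akian, S.~Gaubert, A.~Guterman. Tropical polyhedra are equivalent to mean payoff games. \emph{International Journal of Algebra and Computation} 22(1), 2012.

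\bibitem{BK} J.~van den Berg, H.~Kesten. Inequalities with applications to percolation and reliability. \emph{Journal of Applied Probability} 22(3):556--569, 1985.

\bibitem{Brim} L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini, J.-F.~Raskin. Faster algorithms for mean-payoff games. \emph{Formal Methods in System Design} 38(2):97--118, 2011.

\bibitem{Choo} D.~Choo, Y.~H.~Ling, W.~Suksompong, N.~Teh, J.~Zhang. Envy-free house allocation with minimum subsidy. \emph{Operations Research Letters} 54:107103, 2024.

\bibitem{Dai} S.~Dai, Y.~Chen, X.~Wu, Y.~Xu, Y.~Zhang. Weighted envy-freeness in house allocation. arXiv:2408.12523, 2024.

\bibitem{DLWZ} S.~Dai, M.~Li, X.~Wu, Y.~Zhang. The complexity of minimizing subsidies in envy-free house allocation. arXiv:2608.22216, 2026.

\bibitem{DGS} G.~Demange, D.~Gale, M.~Sotomayor. Multi-item auctions. \emph{Journal of Political Economy} 94(4):863--872, 1986.

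\bibitem{Dick} J.~P.~Dickerson, J.~Goldman, J.~Karp, A.~D.~Procaccia, T.~Sandholm. The computational rise and fall of fairness. In \emph{AAAI}, pages 1405--1411, 2014.

\bibitem{GSV} J.~Gan, W.~Suksompong, A.~A.~Voudouris. Envy-freeness in house allocation problems. \emph{Mathematical Social Sciences} 101:104--106, 2019.

\bibitem{HS} D.~Halpern, N.~Shah. Fair division with subsidy. In \emph{SAGT}, pages 374--389, 2019.

\bibitem{Elm} N.~Klein Elmalem, H.~Aziz, R.~Gonen, X.~Huang, K.~Kimura, I.~Saha, E.~Segal-Halevi, Z.~Sun, M.~Suzuki, M.~Yokoo. Whoever said money won't solve all your problems? Weighted envy-free allocation with subsidy. arXiv:2502.09006, 2025.

\bibitem{MS} P.~Manurangsi, W.~Suksompong. Closing gaps in asymptotic fair division. \emph{SIAM Journal on Discrete Mathematics} 35(2):668--706, 2021.

\bibitem{MSY} P.~Manurangsi, W.~Suksompong, T.~Yokoyama. Asymptotic analysis of weighted fair division. \emph{Theoretical Computer Science} 1054:115533, 2025.

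\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Mord} G.~Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.

\bibitem{Wu} Z.~Wu. Asymptotic subsidies for envy-free allocation. arXiv:2610.10272, 2026.

\bibitem{Xu} Y.~Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.

\end{thebibliography}

\end{document}
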